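\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sopt}{\mathcal{S}^*}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Direct Proof of the Weighted Minimum Norm Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The weighted minimum norm theorem says that one point on the base
  polyhedron of a submodular function $f$ determines the smallest and
  largest minimizers of $f(S)-\beta w(S)$ for every real $\beta$. It is
  the central result in Koepke and Meila's theory of dependent
  regularizers. We prove it, for all positive real weights and all
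  lattices of sets, by writing the point down as a min--max of difference
  quotients and checking it. The check has four short steps, uses the
  submodular inequality once, and needs no other result about submodular
  functions or convex optimization. One of the steps also gives the
  solution of the pairwise regularized problem with convex unary
  penalties.
\end{abstract}

\section{Introduction}

Many estimators for high-dimensional data penalize differences between
related predictors. The graph-guided LASSO and total variation denoising
are standard examples. The proximal step for such a penalty amounts to a
one-parameter family of minimum cut problems, so it is useful to describe
the whole family by a single vector. \citet[Section 6.1]{km} do this for
a general submodular function $f$ and positive weights $w$. They show
that the minimizers of $f(S)-\beta w(S)$ are obtained by thresholding the
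base of $f$ with the smallest weighted norm.

Their proof takes the unweighted minimum norm theorem as given. It
reaches integer weights by adding auxiliary elements, rational weights by
scaling, and real weights by a perturbation theorem and a limit. The
result itself goes back, in substance, to \citet{fuj80}, and it has
several shorter proofs.

Our contribution is a proof with fewer ingredients than these. We start
from a formula for the answer. The vector it defines satisfies the
inequalities of the base polyhedron whether or not $f$ is submodular, and
one application of submodularity locates all the minimizers. The rest is
a telescoping sum and the expansion of a square.

Section~\ref{sec:background} fixes notation and reviews the earlier
arguments. Sections~\ref{sec:thresholds} and~\ref{sec:wmn} contain the
complete proof, and Section~\ref{sec:unary} returns to regularized
models.

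\section{Background and Outline of the Argument}
\label{sec:background}

\subsection{Submodular Functions and Their Bases}

Let $\V=\{1,\dots,n\}$, and let $\D\subseteq 2^\V$ contain $\emptyset$
and $\V$ and be closed under union and intersection. Throughout,
$f:\D\to\R$ has the usual normalization $f(\emptyset)=0$ and is
submodular:
\[
  f(S\cup A)+f(S\cap A)\le f(S)+f(A)\qquad\text{for all } S,A\in\D .
\]
For $x\in\R^n$ write $x(S)=\sum_{i\in S}x_i$. The base polyhedron of $f$
is
\[
  B(f)=\{y\in\R^n : y(A)\le f(A)\text{ for all }A\in\D,\ \ y(\V)=f(\V)\}.
\]
It may be unbounded, and we do not need to know in advance that it is
nonempty. Fix real weights $w_1,\dots,w_n>0$. For $\beta\in\R$, let
\[
  f_\beta(S)=f(S)-\beta w(S),
\]
which is again submodular. Let $\Sopt(\beta)$ be the collection of
minimizers of $f_\beta$ over $\D$. It is nonempty because $\D$ is finite.

\subsection{Outline}

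We show that $\sum_i y_i^2/w_i$ is minimized over $B(f)$ by
\begin{equation}
  z_i^*=w_i\,\min_{\substack{A\in\D\\ i\in A}}\;
  \max_{\substack{T\in\D\\ T\subsetneq A}}\;
  \frac{f(A)-f(T)}{w(A\setminus T)}.
  \label{eq:formula}
\end{equation}
The inner maximum is the value of $\beta$ beyond which $f_\beta$ prefers
$A$ to all its proper subsets. The formula thus says that $i$ joins the
minimizers as soon as some set containing $i$ beats all its proper
subsets.

The first three steps of the proof form Lemma~\ref{lem:main}. The vector
$z^*$ satisfies the inequalities defining $B(f)$, the level sets of
$z_i^*/w_i$ bracket the minimizers, and the inequalities are equalities
on these level sets. The fourth step, in Theorem~\ref{th:main}, compares
$z^*$ with an arbitrary base.

\subsection{Related Work}

\subsubsection{Earlier Proofs}

\citet{fuj80} studied the weighted problem for polymatroids under the
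name of the lexicographically optimal base. The theory for lattices of
sets is in \citet[Sections 7--9]{fuj05}, and \citet{nka} apply the
unweighted case to size-constrained minimization. Apart from the
reduction of \citet{km}, we know of four routes to the result. Call a set
$A$ \emph{tight} for a vector $y$ if $y(A)=f(A)$.

Fujishige's \emph{exchange argument} begins with an optimal base, so it
must first show that bases exist and that the optimum is attained. It
proves that the tight sets form a lattice, and that mass can be moved
between two coordinates unless a tight set separates them. It then
assembles the level sets from the separating sets and deduces that they
are minimizers. See \citet[Sections 2.3 and 3.1]{fm} for a recent account
of the resulting characterizations.

The \emph{greedy argument} of \citet[Section 3.2]{cjk}, given for unit
weights and $\D=2^\V$, tests the first-order optimality condition against
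one vertex of $B(f)$. It is brief, but it rests on the greedy theorem of
\citet{edmonds}. The \emph{duality argument} \citep{bach} uses that
theorem together with the Lov\'asz extension and convex duality.

The \emph{recursive argument} picks a set of extreme ratio, contracts it,
and repeats \citep{fuj80,dr,hqc}. One then shows that the successive
ratios are monotone, that the pieces fit together into an optimal base,
and that the resulting chain consists of minimizers.

The proof below has no separate existence argument, lattice of tight
sets, perturbation, greedy vertex, duality or contraction. It locates the
minimizers without reference to $B(f)$, and tightness follows afterward.
The exchange and recursive arguments can also be written compactly, so
our saving over them is in what must be set up more than in the number of
lines.

\subsubsection{Min--Max Formulas}

We do not claim that formulas such as \eqref{eq:formula} are new. They
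are classical in isotonic regression \citep{ayer}. They were obtained for
total variation denoising on a path by \citet{chatterjee}, and on graphs,
with general convex losses, by \citet{cg}. Closest to our setting,
\citet{hathcock} express the ``water levels'' of a monotone submodular
function as a max--min of marginal ratios, and identify them with the
output of the recursive decomposition.

The individual steps also have precedents. Our inner maximum does not
depend on $i$, just as in the definition of edge strength by \citet{bk}.
The induction in part I of Lemma~\ref{lem:main} is modeled on their bound
for the sum of reciprocal strengths. Part II uses the standard comparison
of \citet{topkis}, and the summation by parts in Theorem~\ref{th:main} is
the one familiar from the greedy theorem. What we add is the observation
that these steps, applied directly to \eqref{eq:formula}, prove the whole
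theorem.

\section{The Combinatorial Structure of the Solution Path}
\label{sec:thresholds}

We first name the two layers of \eqref{eq:formula}.

\begin{definition}[Thresholds]
  For nonempty $A\in\D$ and for $i\in\V$, let
  \[
    \rho(A)=\max_{T\in\D,\ T\subsetneq A}\frac{f(A)-f(T)}{w(A\setminus T)},
    \qquad
    t_i=\min_{A\in\D,\ i\in A}\rho(A),
    \qquad
    z_i^*=w_it_i .
  \]
  Let $A^-$ be any set $T$ attaining the maximum.
\end{definition}

These quantities are well defined, since $T=\emptyset$ and $A=\V$ are
always available. Clearing the denominator gives, for every $\beta$ and
every $T\in\D$ with $T\subseteq A$,
\begin{equation}
  f_\beta(A)-f_\beta(T)\le(\rho(A)-\beta)\,w(A\setminus T),
  \qquad\text{with equality for } T=A^- .
  \label{eq:rho}
\end{equation}

\begin{lemma}[Structure of the Thresholds]
  \label{lem:main}
  The vectors $t$ and $z^*$ have the following properties.
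  \begin{enumerate}[label={\bf\Roman*.}]
  \item $z^*(A)\le f(A)$ for all $A\in\D$.
  \item For all $\beta\in\R$ and all $S\in\Sopt(\beta)$,
    \[
      \{i:t_i<\beta\}\subseteq S\subseteq\{i:t_i\le\beta\}.
    \]
  \item For all $\beta\in\R$, both of these level sets belong to
    $\Sopt(\beta)$ and are tight for $z^*$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  {\bf (I)} We use induction on $|A|$; both sides vanish for
  $A=\emptyset$. For nonempty $A$ we have $t_i\le\rho(A)$ for all
  $i\in A$, so
  \[
    z^*(A)=z^*(A^-)+z^*(A\setminus A^-)
    \le f(A^-)+\rho(A)\,w(A\setminus A^-)=f(A).
  \]

  {\bf (II)} Suppose $i\in S$. As $f_\beta(S)\le f_\beta(S^-)$, the
  equality case of \eqref{eq:rho} gives $\rho(S)\le\beta$, and so
  $t_i\le\beta$. Suppose instead that $t_i<\beta$, and take $A\ni i$ with
  $\rho(A)<\beta$. By the optimality of $S$, submodularity, and
  \eqref{eq:rho},
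  \begin{equation}
    0\le f_\beta(S\cup A)-f_\beta(S)
    \le f_\beta(A)-f_\beta(S\cap A)
    \le(\rho(A)-\beta)\,w(A\setminus S).
    \label{eq:key}
  \end{equation}
  The weights are positive, so $A\setminus S$ is empty and $i\in S$.

  {\bf (III)} Let $\beta_1<\dots<\beta_k$ be the distinct values of the
  $t_i$, and put $\beta_0=-\infty$ and $\beta_{k+1}=\infty$. Let
  $L_j=\{i:t_i\le\beta_j\}$, so that $L_0=\emptyset$ and $L_k=\V$. For
  $\beta_j<\beta<\beta_{j+1}$, both level sets equal $L_j$, and part II
  gives $\Sopt(\beta)=\{L_j\}$. In particular $L_j\in\D$. Each
  $f_\beta(S)$ is affine in $\beta$, so $L_j$ is still a minimizer at the
  finite endpoints of this interval. Hence, for $1\le j\le k$, the two
  level sets $L_{j-1}$ and $L_j$ at $\beta_j$ both minimize
  $f_{\beta_j}$. Equating their values gives
  \[
    f(L_j)-f(L_{j-1})=\beta_j\,w(L_j\setminus L_{j-1})
    =z^*(L_j\setminus L_{j-1}),
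  \]
  and summing gives $f(L_j)=z^*(L_j)$ for all $j$.
\end{proof}

The middle inequality in \eqref{eq:key} is the only use of submodularity
in the proof of the main theorem.

\section{The Weighted Minimum Norm Problem}
\label{sec:wmn}

We can now prove the theorem of \citet[Section 6.1]{km}. Existence and
uniqueness of the optimum are part of the conclusion, and the vector $z$
in part I is not assumed to be a base.

\begin{theorem}[Weighted Minimum Norm Theorem]
  \label{th:main}
  Let $f$ be submodular on $\D$ with $f(\emptyset)=0$, and let $w\in\R^n$
  be strictly positive. The problem
  \begin{equation}
    \text{minimize}\quad\sum_{i\in\V}\frac{y_i^2}{w_i}
    \quad\text{over } y\in B(f)
    \label{eq:wmn}
  \end{equation}
  has a unique solution, namely the vector $z^*$ in \eqref{eq:formula}.
  Moreover:
  \begin{enumerate}[label={\bf\Roman*.}]
  \item A vector $z\in\R^n$ solves \eqref{eq:wmn} if and only if, for all
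    $\beta\in\R$ and all $S\in\Sopt(\beta)$,
    \begin{equation}
      \{i:z_i-\beta w_i<0\}\subseteq S\subseteq\{i:z_i-\beta w_i\le0\}.
      \label{eq:sandwich}
    \end{equation}
  \item For all $\beta\in\R$, the sets
    \[
      U_1(\beta)=\{i:z_i^*-\beta w_i<0\}
      \quad\text{and}\quad
      U_2(\beta)=\{i:z_i^*-\beta w_i\le0\}
    \]
    are the unique minimal and the unique maximal member of
    $\Sopt(\beta)$, respectively.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Keep the notation $\beta_j$ and $L_j$ from the proof of
  Lemma~\ref{lem:main}. Parts I and III of the lemma give $z^*\in B(f)$,
  since $L_k=\V$. Take any $y\in B(f)$ and put $d=y-z^*$. Then $d(\V)=0$,
  and $d(L_j)\le0$ because $L_j$ is tight for $z^*$. Expanding the square
  and substituting
  $t_i=\beta_k-\sum_{j=1}^{k-1}(\beta_{j+1}-\beta_j)\mathbf 1\{i\in L_j\}$
  gives
  \[
    \sum_i\frac{y_i^2-(z_i^*)^2}{w_i}
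    =\sum_i\frac{d_i^2}{w_i}+2\sum_i t_id_i
    =\sum_i\frac{d_i^2}{w_i}
    -2\sum_{j=1}^{k-1}(\beta_{j+1}-\beta_j)\,d(L_j).
  \]
  The right side is positive unless $d=0$. Thus $z^*$ is the unique
  solution of \eqref{eq:wmn}.

  Parts II and III of the lemma now give \eqref{eq:sandwich} for $z^*$,
  and also part II of the theorem. No other vector $z$ satisfies
  \eqref{eq:sandwich}: if $z_i\ne z_i^*$, then for $\beta$ strictly
  between $z_i/w_i$ and $z_i^*/w_i$, a minimizer of $f_\beta$ would have
  to both contain and omit $i$.
\end{proof}

The reduction of \citet{km} takes two outside facts as input: the minimum
norm theorem at $\beta=0$, and the continuity of the optimal base. Here
both are consequences, and so is the min--max theorem of \citet{edmonds}.

\begin{corollary}
  For any positive weights, the following hold.
  \begin{enumerate}[label={\bf\Roman*.}]
  \item The sets $\{i:z_i^*<0\}$ and $\{i:z_i^*\le0\}$ are the smallest
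    and largest minimizers of $f$, and
    \[
      \min_{S\in\D}f(S)=\max_{y\in B(f)}\sum_i\min(y_i,0).
    \]
  \item For fixed $\D$, the solution $z^*$ is a locally Lipschitz
    function of $(f,w)$.
  \end{enumerate}
\end{corollary}

\begin{proof}
  The first claim is Theorem~\ref{th:main} at $\beta=0$. For $S\in\D$ and
  $y\in B(f)$ we have $f(S)\ge y(S)\ge\sum_i\min(y_i,0)$. By part III of
  Lemma~\ref{lem:main}, equality holds for $y=z^*$ and $S=U_1(0)$. For
  part II, \eqref{eq:formula} builds $z_i^*$ from finitely many smooth
  functions of $(f,w)$ by taking maxima and minima.
\end{proof}

\section{Regularized Models with Convex Unary Penalties}
\label{sec:unary}

The application that motivates the weights in \citet{km} is the
minimization of
\begin{equation}
  \gamma(u)=\sum_i\varphi_i(u_i)+\sum_{i<j}c_{ij}|u_i-u_j|,
  \qquad \varphi_i(x)=(x-a_i)^2+\xi_i(x),
  \label{eq:reg}
\end{equation}
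where $c_{ij}\ge0$ and the $\xi_i$ are convex and piecewise linear. We
have absorbed the regularization parameter into $c$ and $\xi$. They encode
the breakpoints of $\xi_i$ by auxiliary nodes whose weights tend to
infinity. Part II of Lemma~\ref{lem:main} uses only the signs of the
differences $f_\beta(A)-f_\beta(T)$, so its proof applies to
\eqref{eq:reg} with no auxiliary nodes, and for any convex
$\xi_i:\R\to\R$.

Let $\kappa(S)$ be the sum of $c_{ij}$ over the pairs $i<j$ with exactly
one member in $S$. This cut function is submodular. Let $\psi_i$ be the
right derivative of $\varphi_i$, and set
\[
  g_\beta(S)=\kappa(S)-\sum_{i\in S}\psi_i(\beta).
\]
For $T\subsetneq A\subseteq\V$, the difference $g_\beta(A)-g_\beta(T)$
decreases strictly from $+\infty$ to $-\infty$ as $\beta$ increases. Let
$s(A,T)$ be the point at which it changes sign, so that it is positive for
$\beta<s(A,T)$ and negative for $\beta>s(A,T)$.

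\begin{theorem}
  \label{th:reg}
  The unique minimizer of \eqref{eq:reg} over $\R^n$ is given by
  \[
    u_i^*=\min_{A\subseteq\V,\ i\in A}\ \max_{T\subsetneq A}\ s(A,T).
  \]
\end{theorem}

\begin{proof}
  The details are in Appendix~\ref{sec:proofs}.
\end{proof}

This is a representation of the kind established by \citet{cg}; we
include it to show that the same argument reaches it. Like
\eqref{eq:formula}, it ranges over exponentially many sets. It describes
the solution, but it does not replace the network flow algorithms that
compute it.

\section{Conclusion}

We proved the weighted minimum norm theorem by verifying an explicit
formula for the optimal base. Feasibility is an induction that works for
any normalized set function, and the solution path follows from one
submodular inequality. Real weights and restricted domains need no
separate treatment, because the weights are only denominators and the
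domain only fixes which sets appear in the formula.

\appendix

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:reg}]
  Let $S$ minimize the submodular function $g_\beta$ over $2^\V$. If
  $i\in S$, then $g_\beta(S)\le g_\beta(T)$ gives $s(S,T)\le\beta$ for
  every $T\subsetneq S$, so $u_i^*\le\beta$. If $u_i^*<\beta$, take
  $A\ni i$ with $s(A,T)<\beta$ for every $T\subsetneq A$. Were $i$ outside
  $S$, we would have $S\cap A\subsetneq A$ and
  \[
    0\le g_\beta(S\cup A)-g_\beta(S)\le g_\beta(A)-g_\beta(S\cap A)<0,
  \]
  which is impossible. Hence $\{i:u_i^*\le\beta\}$ minimizes $g_\beta$
  whenever $\beta$ is not one of the finitely many values $u_i^*$.

  We finish with the usual decomposition into level sets \citep{cd,km}.
  Given $u\in\R^n$, choose $M$ with $u,u^*\in[-M,M]^n$. Then
  \begin{align*}
    \varphi_i(u_i)
    &=\varphi_i(M)-\int_{-M}^M\psi_i(\beta)\,\mathbf 1\{u_i\le\beta\}\,d\beta,\\
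    |u_i-u_j|
    &=\int_{-M}^M\bigl|\mathbf 1\{u_i\le\beta\}-\mathbf 1\{u_j\le\beta\}\bigr|\,d\beta .
  \end{align*}
  Therefore
  \[
    \gamma(u)=\sum_i\varphi_i(M)
    +\int_{-M}^M g_\beta\bigl(\{i:u_i\le\beta\}\bigr)\,d\beta,
  \]
  and the same identity holds for $u^*$. The integrand for $u^*$ is no
  larger than that for $u$ outside a finite set, so
  $\gamma(u^*)\le\gamma(u)$. The minimizer is unique because $\gamma$ is
  strictly convex.
\end{proof}

\end{document}
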